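# Learning from Discriminative Feature Feedback with Arbitrarily Many Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from discriminative feature feedback, a teacher corrects each wrong prediction and names a feature that separates the example from the one the learner compared it to. Robust versions of the model allow exceptions, on which the teacher may answer arbitrarily, and the known guarantees deteriorate as exceptions accumulate. We ask whether exceptions must hurt the learner on the *other* examples. We show that they need not, provided that at most $s$ exceptions share a discriminative feature and the learner's first example is not an exception. For a concept with $m$ components, an efficient randomized algorithm makes $O(sm^2)$ expected mistakes on non-exceptions, however many exceptions there are, and this is optimal. Randomization is necessary: with $k$ exceptions, the optimal deterministic bound is $\Theta(\sqrt{smk})$ for large $k$. In a stochastic setting, where exceptions that share a feature have probability at most $\sigma$, the optimal error rate on non-exceptions is $\Theta(m\sigma)$, with no bound needed on the exception rate.

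## 1 Introduction

A person who labels an example can often give a reason for the label at little extra cost. Such feedback has been used for text (Croft and Das, 1990) and for images (Branson et al., 2010). Dasgupta et al. (2018) formalized one version of it as *discriminative feature feedback*. The learner supports each prediction with an earlier example, and when it is wrong, the teacher names a feature that tells the two examples apart. If the teacher's concept consists of $m$ components, then $O(m^2)$ mistakes suffice, even with infinitely many features.

Dasgupta and Sabato (2020) allowed the teacher to answer arbitrarily on a set of *exceptions*. Their model has two parameters: the number $k$ of exceptions, and the number $s$ of *similar* exceptions, which share a discriminative feature. They proved a mistake bound of $O(((s+1)m+k)(m+k))$ and a lower bound of $\Omega(m^2)$. Sabato (2023) improved the upper bound to $m(m-1)+mk$, in which $s$ no longer appears. She obtained $O(m^2+k)$ when all components have distinct labels, and asked whether a constant cost per exception is possible in general. For i.i.d. streams, she gave an inefficient algorithm whose mistake rate converges to the exception rate. Bar Oz et al. (2025) studied general teacher classes, where each exception can cost as much as learning from scratch.

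However, these results count two kinds of mistakes together. A learner may be excused for misclassifying the platypus. It is a different matter if, after meeting many such animals, it starts to misclassify horses. Even a bound of $k$ on all mistakes does not exclude this. We therefore ask: *can the number of mistakes on non-exceptions be bounded independently of the number of exceptions?*

With labels alone it cannot. If two concepts disagree on $k$ points that are labeled at random, the learner errs on half of them, and for one of the concepts at least half of these errors fall on non-exceptions. The parameter $s$ offers a way out, since a feature that is returned more than $s$ times must be genuine. But this holds only if the learner's own explanation is not an exception. A learner that keeps receiving unfamiliar features cannot tell whether the new examples or its explanation are at fault.

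**Our contributions.** First, we prove three limits on the number of mistakes on non-exceptions (Section 4). If no example is known to be a non-exception, this number is $\Omega(k)$. With one such *trusted* example, the optimal deterministic bound is $\Theta(\sqrt{smk})$ for large $k$, and randomized algorithms need $\Omega(sm^2)$.

Second, we give an efficient randomized algorithm that attains $O(sm^2)$ for any number of exceptions (Section 5). Its total number of mistakes is thus $k+O(sm^2)$ in expectation, compared with the previous $m(m-1)+mk$. Without a trusted example we obtain a total of $O(k+sm^2)$, which answers Sabato's question for bounded $s$.

Finally, we determine the optimal error rate on non-exceptions for i.i.d. streams, up to a constant factor (Section 6).

The use of a little trusted data to exploit much untrusted data comes from semi-verified learning (Charikar et al., 2017). In our algorithms, examples vouch for one another, as agents do in fault diagnosis and corruption detection (Preparata et al., 1967; Alon et al., 2015). Here, however, each example is tested only once, and a single test gives no verdict. Goel et al. (2023) also tolerate any number of injected examples, but theirs are correctly labeled and their learner may abstain.

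## 2 Preliminaries

We follow the model of Dasgupta and Sabato (2020). Let $\mathcal X$ be a domain and $\mathcal Y$ a finite label set. Let $\Phi$ be a set of Boolean features, possibly infinite and closed under negation. We write $\mathbf 1_x$ for the predicate that is true only on $x$.

A teacher consists of a labeling $c^*:\mathcal X\to\mathcal Y$ and, for every pair with $c^*(x)\ne c^*(\hat x)$, a feature $\psi(x,\hat x)$ that is true on $x$ and false on $\hat x$. The learner starts with one labeled example $(x_0,y_0)$. In round $t$:

- An example $x_t$ arrives.
- The learner chooses an earlier example $\hat x_t$, its *explanation*, and predicts the label of $\hat x_t$.
- If the prediction is wrong, the learner receives $y_t=c^*(x_t)$ and $\psi(x_t,\hat x_t)$.

A *representation* of size $m$ is a cover of $\mathcal X$ by at most $m$ components, each with a label $\ell(G)$. Each $x$ is assigned a component $G(x)$ that contains it. For components $G,G'$ with different labels, there is a fixed feature $\phi(G,G')=\neg\phi(G',G)$ that is true on $G$ and false on $G'$.

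The teacher follows the representation outside a set $M$ of exceptions. That is, for $x,\hat x\notin M$,
$$c^*(x)=\ell(G(x)),\qquad \psi(x,\hat x)=\phi(G(x),G(\hat x)),$$
the latter when the labels differ. Examples outside $M$ are called *valid*. For a valid $\hat x$, the exceptions that receive $\phi$ against its component form the set
$$M_{\hat x,\phi}=\{x\in M:\ \psi(x,x')=\phi\text{ for some valid }x'\text{ with }G(x')=G(\hat x)\}.$$

## 3 A model with arbitrarily many exceptions

A *valid mistake* is a mistake on a valid example. Our goal is to bound the number of valid mistakes. Unless stated otherwise, we assume that $|M_{\hat x,\phi}|\le s$ for all valid $\hat x$ and all $\phi$, where $s\ge1$, and that $x_0$ is valid. The learner knows $m$ and $s$. The set $M$ may be infinite.

The teacher and $M$ are fixed in advance. In the adversarial setting, $x_t$ may depend on everything that happened before round $t$, including the learner's random choices. A repeated example can be predicted correctly by citing itself, so in this setting we assume that there are no repeats. The total number of mistakes is then at most $|M|$ plus the number of valid mistakes.

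Our main algorithm uses only the following consequence of the bound $s$:

**(S)** For every valid $w$ in the stream and every $\phi$, at most $s$ exceptions $x$ that arrive after $w$ have $\psi(x,w)=\phi$.

The learner is not told which mistakes are valid, but a valid explanation lets it count them approximately.

**Lemma 1.** *Consider any set of mistakes made with the same valid explanation $w$, and suppose that $v$ of them are valid. Count how often each feature was returned in these mistakes. The sum of the $m$ largest counts is between $v$ and $v+sm$.*

*Proof.* All valid mistakes return one of the at most $m$ features $\phi(G,G(w))$, which gives the lower bound. By (S), exceptions contribute at most $s$ to each count, which gives the upper bound. ∎

## 4 Limits on the number of valid mistakes

All our lower bounds use two labels and a finite domain, and take $\Phi$ to be the set of all predicates. Every exception in them has a wrong label, so they hold under the narrowest definition of an exception. First, the trusted example cannot simply be dropped.

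**Theorem 2.** *If $x_0$ may be an exception, then any algorithm can be forced to make $(k-1)/4$ valid mistakes in expectation, with $m=s=1$ and $|M|\le k$.*

*Proof.* Let $\mathcal X=\{x_0,\ldots,x_{k-1}\}$, label it by fair coins, and let $\psi(x,\hat x)=\mathbf 1_x$. The learner makes $(k-1)/2$ mistakes in expectation. The single component $\mathcal X$ can be given either label, and each mistake is valid under exactly one of these two choices. ∎

With a trusted example, a deterministic learner does better, but it still depends on $k$.

**Theorem 3.** *Let $m\ge3$ and $k\ge sm$, and suppose that $|M|\le k$.*

*(a) Any deterministic algorithm can be forced to make $\frac14\sqrt{s(m-2)k}$ valid mistakes.*

*(b) Given $k$, some deterministic algorithm makes at most $2\sqrt{smk}+2^{O(m^2+sm)}$ valid mistakes.*

The proof is in the appendix. The square root balances two costs. Checking a new explanation against $x_0$ costs a mistake, while about $sm$ exceptions can pass this check and cause a valid mistake each time they are used.

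For randomized algorithms, the $\Omega(m^2)$ bound of Dasgupta and Sabato (2020) grows by a factor of $s$.

**Theorem 4.** *For $m\ge5$ and $s\ge1$, any algorithm makes $\Omega(sm^2)$ valid mistakes in expectation, for some teacher and some fixed stream.*

The proof is in the appendix. As in their construction, one secret feature is hidden for each pair of components. Repeating that construction $s$ times does not suffice, because a single mistake can reveal a secret feature. We therefore hide each secret among decoys that are returned just as often.

## 5 Arbitrarily many exceptions in an adversarial setting

We now give an algorithm, `JuryDFF`, that matches Theorem 4.

**Theorem 5.** *On any stream, with any number of exceptions, the expected number of valid mistakes of* `JuryDFF` *is at most $300sm^2$.*

### 5.1 Algorithm for the adversarial setting

Like the earlier algorithms, `JuryDFF` keeps a list of rules, each with a label and a conjunction. Like that of Dasgupta and Sabato (2020), it adds a literal only after seeing the feature $s+1$ times. The difference is in how rules are created and deleted.

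A rule is created from $N=64s$ examples that all received the same label and feature against $x_0$. By (S), at most $s$ of them are exceptions. They are put in a random order $w_0,\ldots,w_{N-1}$. The example $w_0$ is the *representative*, and only its feedback changes the conjunction. The others are *jurors*. They occasionally serve as the explanation, in order to detect whether the rule is making many valid mistakes.

Each $w_j$ has a counter $\mathrm{count}_j(\phi)$ for every feature, stored only when nonzero. A juror *objects* once its $m$ largest counters sum to at least $K=9sm$. Explanations are drawn from the distribution $\pi$, where $\pi_j=2^{-(j+1)}$ for $1\le j<N$, and $\pi_0\ge\frac12$ is the remaining probability.

**Algorithm 1: `JuryDFF`**

*Input:* $m$, $s$, and the trusted example $(x_0,y_0)$.

Start with no rules, and with an empty buffer $B[y,\phi]$ for each label and feature. For each new example $x_t$:

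1. If $x_t$ satisfies the conjunction $C$ of some rule, take the oldest such rule. Draw $j\sim\pi$, and predict the rule's label with explanation $w_j$. If this is wrong and $\phi$ is returned:
   - Add 1 to $\mathrm{count}_j(\phi)$.
   - If $j=0$ and $\mathrm{count}_0(\phi)=s+1$, replace $C$ by $C\wedge\neg\phi$.
   - If, for some $i\ge1$, more than half of $w_1,\ldots,w_i$ object, delete the rule.
2. Otherwise, predict $y_0$ with explanation $x_0$. If this is wrong and $\phi$ is returned:
   - Add $x_t$ to $B[y_t,\phi]$.
   - If this buffer now holds $N$ examples, order them uniformly at random as $w_0,\ldots,w_{N-1}$. Create a rule from them with label $y_t$, an empty conjunction and zero counters, and empty the buffer.

Round $t$ takes time polynomial in $m$, $s$ and $t$. The geometric weights matter for the mistake bound. A majority of the whole jury is always valid, but consulting all of it would cost order $s^2m$ valid mistakes for a bad rule. With geometric weights, the first few jurors usually decide.

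### 5.2 Mistake bound for the adversarial setting

We first record the effect of the threshold $s+1$. The argument is that of Dasgupta and Sabato (2020).

**Lemma 6.** *If the representative $w_0$ of a rule is valid, then its conjunction is always satisfied by all of $G(w_0)$. Moreover, at most $(s+1)(m-1)$ valid mistakes are made with explanation $w_0$.*

*Proof.* A literal $\neg\phi$ is added after $s+1$ examples have received $\phi$ against $w_0$. One of them, $x$, is valid. Hence $\phi=\phi(G(x),G(w_0))$, which is false on $G(w_0)$.

After $s+1$ valid mistakes with explanation $w_0$ on examples assigned to a component $G$, the literal $\neg\phi(G,G(w_0))$ has been added. From then on no point of $G$ satisfies the rule. ∎

Next, we show that short prefixes of the jury are usually reliable. In the next three lemmas, probabilities concerning a rule are conditioned on the history just before its examples are ordered. Let $E_j$ be the event that at least half of $w_1,\ldots,w_j$ are exceptions.

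**Lemma 7.** *For $1\le j<N$ we have $\mathbb P[E_j]\le\frac12 4^{-j}$. The event $E_{N-1}$ never occurs.*

*Proof.* At most $s$ of the $N=64s$ examples are exceptions, which gives the second claim. Any $a$ given positions all hold exceptions with probability at most $64^{-a}$. Therefore
$$\mathbb P[E_j]\le\binom{j}{\lceil j/2\rceil}64^{-\lceil j/2\rceil}\le2^{j-1}8^{-j}.\qquad∎$$

All explanations of a rule have the same label. So whether a round is a valid mistake is determined before $j$ is drawn. We may therefore give each rule an infinite i.i.d. sequence $j_1,j_2,\ldots$ from $\pi$, independent of the history and of the order of its examples, and use $j_a$ at its $a$-th valid mistake. Other rounds use separate randomness. This does not change the distribution of the run.

**Lemma 8.** *Every rule makes at most $54sm$ valid mistakes in expectation.*

*Proof.* Let $J$ be the least $j$ for which $E_j$ fails. It exists by Lemma 7, and more than half of $w_1,\ldots,w_J$ are valid. By Lemma 1, a valid juror objects once it has been used in $K$ valid mistakes. Hence the rule is deleted no later than when each of $1,\ldots,J$ has appeared $K$ times in $j_1,j_2,\ldots$.

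Given $J$, this takes at most $\sum_{j=1}^J K/\pi_j$ terms in expectation. For $j\ge2$, the event $J\ge j$ implies $E_{j-1}$. The expected number of valid mistakes is thus at most
$$K\Big(4+\sum_{j\ge2}2^{j+1}\cdot\tfrac12\,4^{-(j-1)}\Big)=6K=54sm.\qquad∎$$

It remains to bound the number of rules.

**Lemma 9.** *The expected number of rules created is at most $2m$.*

*Proof.* Call a rule *permanent* if its representative is valid and it is never deleted. If a rule is not permanent, then one of the following occurs:

1. $w_0$ is an exception.
2. Some $E_j$ holds.
3. $w_0$ is valid and some valid juror objects.

The first event has probability at most $1/64$. The second has probability at most $1/6$, by Lemma 7.

In the third, Lemma 1 shows that jurors were used in at least $K-sm=8sm$ valid mistakes. By Lemma 6, $w_0$ was used in fewer than $2sm$. So $j_1,j_2,\ldots$ has at least $8sm$ nonzero terms before its $2sm$-th zero. Since $\pi_0\ge\frac12$, the expected number of such terms is at most $2sm$. By Markov's inequality, the third event has probability at most $1/4$.

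The three probabilities sum to less than $\frac12$, so each rule is permanent with conditional probability at least $\frac12$.

Now consider a permanent rule with $G(w_0)=G$. Valid examples assigned to $G$ can enter only the buffer $B[\ell(G),\phi(G,G(x_0))]$. This buffer is emptied when the rule is created. Afterwards all of $G$ satisfies the rule, so no such example is buffered again. Thus there is at most one permanent rule per component, and
$$\tfrac12\sum_i\mathbb P[\text{an $i$-th rule is created}]\le\mathbb E[\text{number of permanent rules}]\le m.\qquad∎$$

*Proof of Theorem 5.* By Lemmas 8 and 9, rules make at most $2m\cdot54sm$ valid mistakes in expectation. Every other valid mistake puts an example in a buffer. This example either joins a rule or stays in one of the at most $m$ buffers that valid examples can enter. The expected total is therefore at most
$$108sm^2+2mN+mN\le300sm^2.\qquad∎$$

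### 5.3 Bounds without a trusted example

Theorem 2 leaves two options when no example is trusted: to assume a valid majority at the start, or to count all mistakes. For any integer $s\ge0$, let $k_s$ be the number of exceptions that belong to some set $M_{\hat x,\phi}$ of size greater than $s$.

**Theorem 10.** *Suppose that $x_0$ may be an exception. Each of the following is achieved by an efficient algorithm.*

*(a) Suppose that (S) holds, and that at least $(\frac12+\gamma)q$ of the first $q$ examples are valid, for a given $q$ and some $\gamma>0$. Then the expected number of valid mistakes is at most $q+300qsm^2/\gamma$.*

*(b) For any input $s\ge0$ and any teacher with $|M|\le k$, the expected total number of mistakes is at most $3\big((s+1)m^2+k+mk_s\big)$.*

The proof is in the appendix. Part (b) assumes nothing about similar exceptions. With $s=0$ it recovers the order $m^2+mk$ of Sabato (2023). In general, it charges order $m$ mistakes only for exceptions that belong to large similar groups.

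## 6 Arbitrarily many exceptions in a stochastic setting

Now let $x_1,\ldots,x_n$ be i.i.d. copies of a random example $X$, and let $x_0$ be valid. In place of the bound $s$, assume that $\mathbb P[X\in M_{\hat x,\phi}]\le\sigma$ for all valid $\hat x$ and all $\phi$, where $\sigma$ is known. The exception rate $\epsilon=\mathbb P[X\in M]$ is unrestricted. The *valid mistake rate* is the number of valid mistakes divided by $n$. For a classifier $h$, let
$$\mathrm{err}(h)=\mathbb P[X\notin M,\ h(X)\ne c^*(X)].$$

**Theorem 11.**

*(a) For $n\ge2$,* `JuryDFF` *with $s=\lceil6\sigma n+3\log_2n\rceil$ has an expected valid mistake rate of $O(m^2\sigma+m^2\log(n)/n)$.*

*(b) For every $\beta\in(0,1)$, some algorithm commits after $\mathrm{poly}(m,1/\beta)$ rounds to a classifier $h$ with $\mathbb E[\mathrm{err}(h)]\le3m\sigma+\beta$.*

*(c) For $m\ge2$, $0<\sigma\le1/(2m)$ and every $n$, there is a domain on which any algorithm can be forced to have an expected valid mistake rate of at least $(m-1)\sigma/3$.*

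Thus the optimal worst-case rate for long streams is $\Theta(m\sigma)$. By comparison, convergence of the total mistake rate to $\epsilon$ (Sabato, 2023) bounds the limiting valid mistake rate only by $\epsilon$.

### 6.1 Algorithm for the stochastic setting

The algorithm for (b) is not computationally efficient. Following Sabato (2023), it first collects features and then selects a classifier built from them. The selection rule is different: it minimizes an estimate of $\mathrm{err}$ based on the idea of Lemma 1. For an example $w$, define
$$S_w(h)=\sup_{\Psi\subseteq\Phi,\ |\Psi|\le m}\mathbb P\big[h(X)\ne c^*(X),\ c^*(X)\ne c^*(w),\ \psi(X,w)\in\Psi\big].$$
A block of rounds that all use the explanation $w$ yields its empirical version $\widehat S_w(h)$. Each step below uses fresh rounds.

**Algorithm 2**

1. Process examples in pairs, using the first as the explanation for the second. Let $\mathcal H$ be the class of decision lists with at most $m$ conjunctions, each of at most $m$ of the returned features. The lists use labels seen so far, with default label $y_0$.
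2. Using $x_0$, compute $\widehat S_{x_0}$, and estimate $p(\phi)=\mathbb P[c^*(X)\ne y_0,\ \psi(X,x_0)=\phi]$ for all $\phi$. If every estimate is at most $3\sigma+2\beta/m$, output the constant $y_0$.
3. Otherwise, fix a $\phi$ with a larger estimate. Keep using $x_0$ until $q$ examples $w_1,\ldots,w_q$ have received $\phi$, where $q=\Theta(\log(2/\beta))$ is odd. If this takes more than $qm/\beta^2$ rounds, output the constant $y_0$.
4. Compute each $\widehat S_{w_j}$. Output an $h\in\mathcal H$ that minimizes
$$\mathrm{score}(h)=\widehat S_{x_0}(h)+\operatorname{median}_j\widehat S_{w_j}(h).$$

### 6.2 Error bound for the stochastic setting

*Proof of Theorem 11(a).* Fix a valid $w$. As $\phi$ varies, the sets $\{x\in M:\psi(x,w)=\phi\}$ are disjoint, and each has probability at most $\sigma$. The probability that $s+1$ later draws fall in one such set is at most
$$\binom n{s+1}\sigma^s\le n(\mathrm en\sigma/s)^s\le n2^{-s}.$$
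A union bound over $w\in\{x_0,\ldots,x_{n-1}\}$ shows that (S) fails with probability at most $1/n$. Repeated examples are predicted correctly and skipped. By Theorem 5, the expected number of valid mistakes is at most $300sm^2+1$. ∎

The trusted example can be removed here if $\epsilon\le\frac12-2\gamma$ and $x_0$ is also a random draw. For $\delta\le\frac12$, apply Theorem 10(a) with $q=\lceil\ln(1/\delta)/(2\gamma^2)\rceil$. By Hoeffding's inequality, its majority condition holds with probability at least $1-\delta$. Given this, the expected valid mistake rate is
$$O\big(\gamma^{-3}\log(1/\delta)\,m^2(\sigma+\log(n)/n)\big).$$
This has no counterpart of the term $\epsilon m\log(1/\delta)$ in the high-probability bound of Dasgupta and Sabato (2020), which assumes $\epsilon\le\frac14$.

*Proof of Theorem 11(b).* Call a component $G$ *large* if $\mathbb P[X\notin M,\ G(X)=G]\ge\beta/m$. For large $G,G'$ with different labels, each pair in step 1 returns $\phi(G,G')$ with probability at least $\beta^2/m^2$. So polynomially many pairs reveal all these features, and the labels of all large components, with probability at least $1-\beta$.

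In that case, give each large $G$ the conjunction of $\phi(G,G')$ over all large $G'$ with a different label. The resulting list $h^*\in\mathcal H$ is correct on the valid examples of large components, so $\mathrm{err}(h^*)\le\beta$.

We use the uniform convergence theorem (Vapnik and Chervonenkis, 1971): for a class of events of VC dimension $d$, $\mathrm{poly}(d,1/\eta,\log(1/\delta))$ samples estimate all their probabilities to within $\eta$, with probability at least $1-\delta$. For fixed $h$ and $w$, the events defining $S_w(h)$ are unions of at most $m$ sets from a disjoint family, so they have VC dimension at most $m$. The events defining $p(\phi)$ are disjoint. Also, $\log|\mathcal H|$ is polynomial in $m$ and $1/\beta$.

Hence, with blocks of polynomial length and probability at least $1-\beta$, all estimates $\widehat S_w(h)$ are accurate to within $\beta$, and all estimates of $p(\phi)$ to within $\beta/m$. Assume that this holds and that $h^*\in\mathcal H$.

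If the algorithm stops in step 2, then every $p(\phi)$ is at most $3\sigma+3\beta/m$. Valid examples receive at most $m$ different features against $x_0$. So the constant $y_0$ has error at most $3m\sigma+3\beta$.

Otherwise, the chosen feature has $p(\phi)\ge3\sigma+\beta/m$. By Markov's inequality, step 3 runs out of rounds with probability at most $\beta$. The successive examples that receive $\phi$ are independent, and each is an exception with probability at most $\sigma/p(\phi)\le\frac13$. So a majority of the first $q$ are valid with probability at least $1-\beta$. The median then lies between the values of two valid $w_j$.

Let $\mathrm{err}_w(h)$ be the part of $\mathrm{err}(h)$ that comes from labels other than $c^*(w)$. As in Lemma 1, a valid $w$ satisfies
$$\mathrm{err}_w(h)\le S_w(h)\le\mathrm{err}_w(h)+m\sigma.$$
Since $c^*(w_j)\ne y_0$, we also have
$$\mathrm{err}(h)\le\mathrm{err}_{x_0}(h)+\mathrm{err}_{w_j}(h)\le2\,\mathrm{err}(h).$$
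Therefore, for all $h\in\mathcal H$,
$$\mathrm{err}(h)-2\beta\le\mathrm{score}(h)\le2\,\mathrm{err}(h)+2m\sigma+2\beta.$$
Comparing with $h^*$, the output has error at most $2m\sigma+6\beta$. The failure probabilities sum to at most $4\beta$, so the expected error is at most $3m\sigma+10\beta$. Rescaling $\beta$ completes the proof. ∎

Part (c) is proved in the appendix.

## 7 Conclusion

Given one trusted example, the harm that exceptions do to the rest of the data is governed by how many of them are alike. It is $\Theta(sm^2)$ mistakes on adversarial streams and a rate of $\Theta(m\sigma)$ on i.i.d. streams.

Three questions remain open here. The lower bound of Theorem 4 uses an exponentially long stream, and a smaller bound may hold for short ones. The additive term in Theorem 3(b) is exponential, and may be reducible. Finally, our efficient algorithm for the stochastic setting loses a factor of $m$ relative to the optimal rate.

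## A Deferred Proofs

### Proof of Theorem 3(a)

Let $r=m-2$ and $\mathcal X=\{x_0,\ldots,x_k,d_1,\ldots,d_r\}$, with labels $\{0,1\}$ and $y_0=0$. Let $\alpha_i$ be the feature that is true exactly on $x_1,\ldots,x_k$ and $d_i$.

Present $x_1,\ldots,x_k$, and declare every prediction wrong. When the explanation is $x_0$, return $\alpha_i$, with $i$ cycling through $1,\ldots,r$ over these rounds. Otherwise return $\mathbf 1_{x_t}$. Making each explanation the parent of its example gives a tree rooted at $x_0$. Its depth-one nodes fall into $r$ classes, according to the feature they received.

Call $V\subseteq\{x_1,\ldots,x_k\}$ *admissible* if it contains no parent together with its child, and omits at most $s$ nodes of each class. We claim that for an admissible $V$, the transcript is produced by a legal teacher with $M=\{x_1,\ldots,x_k\}\setminus V$. Use the following $m$ components:

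- $\{x_0\}$, with label 0.
- $G^-$, with label 0. It holds the members of $V$ labeled 0 and the exceptions labeled 1.
- $G_1^+,\ldots,G_r^+$, with label 1. Here $G_i^+$ holds $d_i$, which is labeled 1, and the members of $V$ in class $i$. All remaining points go in $G_1^+$.

Separate $G_i^+$ from $\{x_0\}$ by $\alpha_i$, and from $G^-$ by the indicator of $G_i^+$. On pairs that involve an exception, let $\psi(x,\hat x)=\mathbf 1_x$, except that an exception in class $i$ receives $\alpha_i$ against $x_0$. No feature is given to more than $s$ exceptions. Every edge of the tree below depth one involves an exception, so this teacher agrees with the transcript. The deterministic learner thus makes $|V|$ valid mistakes against it.

Let $n_1,n_2,n_3$ be the numbers of nodes at depth one, at depth two, and at depth at least three. Let $\lambda=\sqrt{srk}$, so that $sr\le\lambda\le k$.

If $n_1+n_3\ge\lambda/2$, let $V$ consist of depth one together with the larger of the two sets of nodes at odd and at even depths from three onward. Then $V$ is admissible and $|V|\ge\lambda/4$.

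Otherwise $n_2\ge k/2$, and each class has at most $\lceil n_1/r\rceil\le3\lambda/(2r)$ nodes. In each class, select the $s$ nodes with the most children, or all nodes if there are fewer. Let $V$ consist of their children and the unselected depth-one nodes. Then $V$ is admissible, and
$$|V|\ge\frac k2\cdot\frac{2sr}{3\lambda}=\frac\lambda3.\qquad∎$$

### Proof of Theorem 3(b)

Let $L=\lceil\sqrt{k/(sm)}\rceil$. Call an example *approved* if it receives against $x_0$ a feature that was already returned against $x_0$ at least $s$ times. Such a feature has the form $\phi(G,G(x_0))$. Hence at most $sm$ exceptions are ever approved. Also, at most $sm$ valid mistakes against $x_0$ are on examples that are not approved.

The algorithm works in phases, and keeps a set $F$ of features that is initially empty. The values of the features in $F$ partition $\mathcal X$ into cells. Each cell holds at most one example, its *anchor*.

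- If the cell of $x_t$ has an anchor, the anchor is the explanation. An anchor is discarded after $L$ mistakes.
- Otherwise the explanation is $x_0$. If $x_t$ is then approved, it becomes the anchor of its cell.
- When a feature has been returned $sm+1$ times against anchors within a phase, it is added to $F$, all anchors are discarded, and a new phase begins.

A feature that ends a phase separates two points of one cell, so it is not yet in $F$. Suppose that all $sm+1$ of its rounds used valid anchors. At most $s$ exceptions receive it against each component, so one of these rounds was a valid mistake. The feature is then one of the at most $m^2$ features of the representation. Otherwise, the phase used an exception as an anchor, which happens in at most $sm$ phases. Thus there are at most $P=m^2+sm+1$ phases, and $|F|<P$.

Valid anchors make at most $Z=Pm^2(sm+1)$ valid mistakes, and the other anchors make at most $smL$. The number of valid mistakes against $x_0$ is at most $sm$ plus the number of valid anchors. At most $(k+Z)/L$ valid anchors reach $L$ mistakes, and at most $2^P$ anchors per phase do not. The total is at most
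$$smL+k/L+2Z+sm+P2^P\le2\sqrt{smk}+2^{O(m^2+sm)}.\qquad∎$$

### Proof of Theorem 4

We construct a random teacher and stream, so it suffices to consider deterministic learners. Let
$$r=\Big\lfloor\frac{m-3}2\Big\rfloor,\qquad n=\Big\lfloor\frac{(s+1)r^2}2\Big\rfloor,\qquad D=16\cdot4^n,\qquad T=n+r^2D\binom{s+1}2.$$
Let $U$ be a set of $1+(s+1)D$ *names*. The domain consists of $x_0$ and all triples $(t,e,z)\in[T]\times[r]^2\times\{\pm1\}^U$. We call the two coordinates of the pair $e$ the *row* and *column* of the point. Labels are $\pm1$, and $y_0=-1$.

For $e=(i,j)$ and $u\in U$, define the feature $\phi_{e,u}$ as follows. On a point $(t,e,z)$, it is true if and only if $z_u=1$. On a point with any other pair, it is true if and only if the row is $i$. On $x_0$ it is false. These features and their negations are all distinct, and none has the form $\mathbf 1_x$.

**The stream.** The stream is made of $T$ *tokens*. Tokens $1,\ldots,n$ are valid. The others are divided into *decoy groups*: for each pair $e$ and each $a\in\{0,\ldots,s\}$, there are $D$ groups of $a$ tokens that belong to $e$. Make the following choices uniformly and independently.

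- For each $e$, choose a name $u_e\in U$, and assign the other names bijectively to the decoy groups of $e$.
- Order the tokens.
- Give each token a pair $e'$ and a vector $z$. The token in position $t$ becomes $x_t=(t,e',z)$.

A valid token $(t,e',z)$ has label $z_{u_{e'}}$. Decoys have independent uniform labels. Points outside the stream have label $-1$.

**The teacher.** Let $x,\hat x$ be tokens with different labels. Let $e=e(x,\hat x)$ consist of the row of the positive one and the column of the negative one. If $x$ is valid, put $u=u_e$. If $x$ is in a decoy group of $e$, let $u$ be the name of that group. In these two cases, if $\phi_{e,u}$ is true on the positive token and false on the negative one, the teacher returns whichever of $\phi_{e,u}$ and $\neg\phi_{e,u}$ is true on $x$. A valid token receives $\neg\mathbf 1_{x_0}$ against $x_0$. In all other cases, $\psi(x,\hat x)=\mathbf 1_x$.

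To see that this teacher is legal, let $G_i^+$ be the set of valid positive tokens in row $i$, and $G_j^-$ the set of valid negative tokens in column $j$. For $e=(i,j)$, the feature $\phi_{e,u_e}$ is true on $G_i^+$ and false on $G_j^-$, and the teacher always uses it for these components. Add the component $\{x_0\}$. Declare all other points exceptions, and place each in one of two further components, whose label is opposite to its own. There are $2r+3\le m$ components, and no feature is given to more than $s$ exceptions.

**The secret names are hard to guess.** Fix a valid token $l$, and let $H$ be the transcript before its round. Let $A_e\subseteq[n]\setminus\{l\}$ be the set of valid tokens that received $\phi_{e,u_e}$ or its negation before this round. Call $e$ *open* if $|A_e|\le s$. Each token receives at most one feature, so at most $n/(s+1)\le r^2/2$ pairs are not open. We claim that for every $e$ and every function $g$,
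$$\mathbb P[g(H)=u_e,\ e\text{ is open}]\le\tfrac1{16}.\tag{1}$$

Fix $A\subseteq[n]\setminus\{l\}$ with $|A|\le s$, and define an experiment $\mathbb Q$ by two changes.

1. Tokens in $A$ are answered as if they were a decoy group of $e$ named $u_e$. The other valid tokens receive $\mathbf 1_x$ whenever $e(x,\hat x)=e$, and are otherwise answered as before.
2. The valid tokens have independent uniform labels.

On the event $A_e=A$, the first change alters no answer given before the round of $l$, so it leaves $H$ unchanged. The second change is undone by conditioning on the $n$ valid labels having their original values. This event has probability $2^{-n}$, whatever the other choices are. Hence
$$\mathbb P[g(H)=u_e,\ A_e=A]\le2^n\,\mathbb Q[g(H)=u_e].$$

Take any of the $D$ decoy groups of $e$ of size $|A|$. Exchange its name with $u_e$, and exchange the positions, pairs, vectors and labels of its tokens with those of $A$. This preserves $\mathbb Q$. It does not change the stream, the labels, the teacher's answers or the position of $l$, so it preserves $H$. Thus $g(H)$ is equally likely to be any of $D+1$ distinct names, and $\mathbb Q[g(H)=u_e]\le1/(D+1)$. Summing over at most $2^n$ sets $A$ proves (1).

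**The label is hard to predict.** The pair and the vector $z$ of token $l$ are uniform, and are independent of $H$, the names and the sets $A_e$ taken together. Given $H$ and given that its pair is $e$, the prediction is a function $f(z)\in\{\pm1\}$. Put
$$\hat f(u)=\mathbb E_z[f(z)z_u],\qquad p(u)=\mathbb P[u_e=u,\ e\text{ is open}\mid H].$$
The conditional probability of a mistake is at least $\frac12\sum_up(u)(1-\hat f(u))$. By Bessel's inequality, $\sum_u\hat f(u)^2\le1$. Hence
$$\sum_up(u)\hat f(u)\le\Big(\sum_up(u)^2\Big)^{1/2}\le\big(\max_up(u)\big)^{1/2}.$$
By (1), with $g$ choosing the maximizer, and by Jensen's inequality, the right side has expectation at most $\frac14$.

Now average over $H$ and $e$. At least half of the pairs are always open, so token $l$ is misclassified with probability at least $\frac12(\frac12-\frac14)=\frac18$. The expected number of valid mistakes is at least $n/8=\Omega(sm^2)$. ∎

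### Proof of Theorem 10

(a) After the first $q$ examples, run $q$ copies of `JuryDFF`, each using one of these examples as its $x_0$. Call a copy *good* if this example is valid. The label that a copy would predict on $x_t$ is determined by its state.

If some label is proposed by at least $q/2$ copies, fix one such label and choose one of its proposers uniformly. Otherwise, choose uniformly among all copies. Only the chosen copy processes the round. Each copy thus sees an adaptively chosen stream, and by Theorem 5 the good copies make at most $300qsm^2$ valid mistakes in expectation.

Consider a round in which a mistake is possible. In the first case the fixed label is wrong, and at least $\gamma q$ of its proposers are good. In the second case fewer than $q/2$ copies are right, so at least $\gamma q$ good copies are wrong. Either way, a good copy is chosen and errs with probability at least $\gamma$. Summing over the rounds with a valid example gives the bound.

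(b) We combine the threshold $s+1$ with two devices of Sabato (2023): creating rules at random, and giving them long lives. Let $b=(s+1)m$. Each rule has a representative and no jurors, and its conjunction is refined as in Algorithm 1. A rule is deleted after $2b$ mistakes. If $x_t$ satisfies no rule, the explanation is $x_0$. If this prediction is wrong, then with probability $1/b$ we create a rule with representative $x_t$ and an empty conjunction.

Let $R$ be the number of rules created. Rules make at most $2bR$ mistakes, and the expected number of mistakes against $x_0$ is $b\,\mathbb E[R]$. Let $k'$ and $k''$ count the mistakes on exceptions made against $x_0$ and by rules, respectively, so that $k'+k''\le k$. There are three kinds of rules.

- The representative is an exception. The expected number of these rules is $\mathbb E[k']/b$.
- The representative is valid, but some literal was added on the evidence of $s+1$ exceptions. These exceptions are counted in $k_s$, and each is used once. So there are at most $k_s/(s+1)$ such rules.
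- All other rules. The proof of Lemma 6 applies to them, so each makes at most $b$ valid mistakes. Each deleted one thus made at least $b$ mistakes on exceptions, and at most $k''/b$ are deleted. Those never deleted cover their components forever, so there are at most $m$ of them.

Therefore $\mathbb E[R]\le m+k/b+k_s/(s+1)$. Multiplying by $3b$ gives the bound. ∎

### Proof of Theorem 11(c)

Let the domain consist of $x_0$, with label 0, and $m-1$ blocks of the same even size. Each block has probability $2\sigma$, spread uniformly, and $x_0$ has the remaining probability. In each block, label a uniformly random half of the points 1, and the rest 0. A point labeled 1 is separated from $x_0$ by the indicator of its block. For all other pairs, $\psi(x,\hat x)=\mathbf 1_x$.

Take $\{x_0\}$ and the blocks as the components. The teacher is legal under two labelings of these components. If every block has label 1, the exceptions are the block points labeled 0, and each receives a feature of its own. If every block has label 0, the exceptions are the points labeled 1, and those that share a feature have probability at most $\sigma$.

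Fix $n$ and let the block size grow. The block points in the stream are then distinct with probability tending to one, and their labels converge in total variation to independent fair coins. So any learner has an expected mistake rate of at least $(m-1)\sigma-o(1)$ on the blocks. Each of these mistakes is valid under exactly one of the two labelings. For large enough blocks, one of the labelings therefore gives an expected valid mistake rate of at least $(m-1)\sigma/3$. ∎
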